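\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bg}{{\bf g}}

\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}
\title{A Short Convergence Proof for the Distributed Primal-dual $\varepsilon$-Subgradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper revisits the theorem of Zhu and Tang that a projected primal-dual method solves a distributed convex problem exactly from inexact subgradients, provided the errors weighted by the step sizes are summable. We give a short proof that evaluates one telescoping inequality at three points. It needs neither the Lipschitz estimate nor the two imported lemmas on sequences used in the original proof. It also shows more: the whole primal-dual sequence converges to a saddle point, whether or not the optimal solution is unique. We then treat the normalized variant by the same argument. An example shows that the summability condition cannot be dropped.

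\section{Introduction}

In distributed optimization, a network of agents minimizes a sum of private objective functions by local computation and communication. A common approach is to write agreement among the agents as a linear constraint and to apply descent-ascent steps to an augmented Lagrangian \cite{gharesifard,lei,zeng}. Zhu and Tang \cite{zhutang} studied such an iteration for nonsmooth objectives and heterogeneous set constraints when only $\e$-subgradients are available. Their main result, Theorem 2 of \cite{zhutang}, states that the agents reach consensus and attain the optimal value in the limit. It also gives convergence of the estimates when the optimal solution is unique.

The proof in \cite{zhutang}, which is the simplest one we know of, aims at showing that a certain optimality gap $\Delta_k$ tends to zero along the whole sequence. A one-step inequality and a lemma of Robbins--Siegmund type \cite[Lemma 5.31]{bauschke} give $\sum_k\alpha_k\Delta_k<\infty$, where $\alpha_k$ is the step size. A Lipschitz estimate then gives $\Delta_{k+1}-\Delta_k=O(\alpha_k)$. The decisive passage from $\liminf\Delta_k=0$ to $\lim\Delta_k=0$ is supplied by a result of Alber, Iusem and Solodov \cite[Proposition 2]{alber}. Finally, the conclusions are extracted by examining the gap and the cluster points.

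For the centralized $\e$-subgradient method there is a more direct classical route: find one cluster point that is a solution, and then measure distances from that point \cite{correa}. Lei, Chen and Fang \cite{lei} followed it for the present iteration with exact gradients and a constant step size, where a cluster point is identified by passing to the limit in the update rule. With vanishing steps, that limit carries no information. The gap does not help either, since it does not involve the dual iterate. What is missing is a reason for a dual cluster point to be optimal.

In this paper, we show that one use of the Cauchy--Schwarz inequality provides it. Measure time by adding up step sizes. From any starting index, a given dual optimality inequality is met, up to a given tolerance, within a bounded time. On the other hand, the dual variable hardly moves during a late time interval of bounded length. Hence its cluster points satisfy that inequality. With this observation, the Lipschitz estimate and the two lemmas become unnecessary, and we do not reprove them. All four assertions of \cite[Theorem 2]{zhutang} follow at once from the convergence of the iterates.

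The other ingredients are not new. The basic inequality is standard for saddle-point subgradient methods \cite{nedic}, and its special case at a saddle point underlies Lemma 1 of \cite{zhutang}. Our Cauchy--Schwarz step plays the part that invariance principles play in continuous time \cite{gharesifard,zeng}. That augmenting the Lagrangian stabilizes subgradient iterations goes back to Gol'shtein and Tret'yakov \cite{golshtein,golshteintretyakov}, and we claim no priority over that literature for convergence statements with exact subgradients.

Section \ref{sec:pre} collects the notation and Section \ref{sec:form} states the problem. The proof is in Section \ref{sec:main}, followed by an example in Section \ref{sec:ex} and closing comments in Section \ref{sec:con}.

\section{Preliminary}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, ${\bf 1}_N$ for the vector of $N$ ones, and $\col(a,b)$ for the column obtained by stacking $a$ on $b$.

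\subsection{Graph Theory}

Let $\G$ be an undirected graph on $\{1,\dots,N\}$ with weights $a_{ij}=a_{ji}\geq 0$, positive exactly on the edges. Its Laplacian $L$ is given by $(L\bx)_i=\sum_j a_{ij}(x_i-x_j)$ and is symmetric and positive semidefinite. We put $\|\bx\|_L^2=\bx^\top L\bx$, so that $\|L\bx\|^2\leq\lambda_{\max}(L)\|\bx\|_L^2$. If $\G$ is connected, the kernel of $L$ is spanned by ${\bf 1}_N$ and its range is the orthogonal complement of ${\bf 1}_N$.

\subsection{Convex analysis}

A real-valued convex function on $\R^d$ is continuous. The projection $P_S$ onto a nonempty closed convex set $S$ satisfies $\|P_S[a]-b\|\leq\|a-b\|$ for all $b\in S$. The indicator function $\delta_S$ equals $0$ on $S$ and $+\infty$ elsewhere.

For the existence of a saddle point, and nowhere else, we use the sum rule \cite[Theorem 23.8]{rockafellar}: if $h_1,\dots,h_N$ are proper convex functions and the relative interiors of their domains have a common point, then $\partial(\sum_i h_i)=\sum_i\partial h_i$.

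\section{Problem Formulation}\label{sec:form}

The setting is that of \cite{zhutang}. Agent $i$ holds a function $f_i\colon\R\to\R$ and a set $X_i\subset\R$, and the $N$ agents communicate over $\G$ in order to solve
\begin{align}\label{prob}
	\min\ f(x)=\sum_{i=1}^N f_i(x)\qquad \mbox{s.t.}\quad x\in X=\bigcap_{i=1}^N X_i.
\end{align}
Throughout, the set $\mathcal{X}^*$ of optimal solutions is nonempty, and $f^*$ is the optimal value.

\begin{ass}\label{ass:convex}
	All $f_i$ are convex, all $X_i$ are closed and convex, and the interiors of the $X_i$ have a common point.
\end{ass}

\begin{ass}\label{ass:graph}
	Any two agents are joined by a path in $\G$.
\end{ass}

The agents see their objective functions only through approximate subgradients.

\begin{defn}
	For $\e\geq0$, the set $\partial_\e f_i(x)$ of $\e$-subgradients consists of all $g$ such that $f_i(y)\geq f_i(x)+g(y-x)-\e$ for every $y\in\R$.
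\end{defn}

\section{Main Result}\label{sec:main}

Let $\tilde f(\bx)=\sum_i f_i(x_i)$, $\tilde X=X_1\times\dots\times X_N$ and $\overline X=\tilde X\times\R^N$. The augmented Lagrangian for the consensus constraint $L\bx={\bf 0}$ is
\begin{align*}
	\Phi(\bx,\bv)=\tilde f(\bx)+\bv^\top L\bx+\tfrac12\|\bx\|_L^2 .
\end{align*}
A point $\bz^*=\col(\bx^*,\bv^*)\in\overline X$ is a saddle point if $\Phi(\bx^*,\bw)\leq\Phi(\bx^*,\bv^*)\leq\Phi(\by,\bv^*)$ for all $\col(\by,\bw)\in\overline X$. Since $\Phi$ is affine in its second argument, this means exactly that
\begin{align}\label{eq:saddle}
	L\bx^*={\bf 0}\qquad\mbox{and}\qquad \Phi(\by,\bv^*)\geq\tilde f(\bx^*)\quad\mbox{for all }\by\in\tilde X.
\end{align}

We recall two standard facts, valid under Assumptions \ref{ass:convex}--\ref{ass:graph}. First, a saddle point has $\bx^*={\bf 1}_Nx^*$ with $x^*\in\mathcal{X}^*$, as one sees by taking $\by={\bf 1}_Ny$ with $y\in X$ in \eqref{eq:saddle}. Second, saddle points exist. Indeed, for $x^*\in\mathcal{X}^*$ the sum rule gives $s_i\in\partial(f_i+\delta_{X_i})(x^*)$ with $\sum_i s_i=0$. Then $\col(s_1,\dots,s_N)=-L\bv^*$ for some $\bv^*$, and adding the subgradient inequalities gives $\tilde f(\by)+{\bv^*}^\top L\by\geq f^*$ on $\tilde X$, which implies \eqref{eq:saddle} for $\bx^*={\bf 1}_Nx^*$.

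The algorithm of \cite{zhutang} is
\begin{align}\label{alg}
	\begin{split}
		\bx(k+1)&=P_{\tilde X}[\bx(k)-\alpha_k(\bg(k)+L\bv(k)+L\bx(k))],\\
		\bv(k+1)&=\bv(k)+\alpha_kL\bx(k),
	\end{split}
\end{align}
where $\alpha_k>0$, $\e_k\geq0$, and $\bg(k)$ has components $g_i(k)\in\partial_{\e_k}f_i(x_i(k))$. Equivalently, $\bz(k+1)=P_{\overline X}[\bz(k)-\alpha_kT_k]$ with
\begin{align*}
	\bz(k)=\col(\bx(k),\bv(k)),\qquad T_k=\col(\bg(k)+L\bv(k)+L\bx(k),\,-L\bx(k)).
\end{align*}
The initial point is arbitrary. Discarding it if necessary, we may suppose that $\bx(k)\in\tilde X$ for all $k$. The last hypothesis of \cite{zhutang} is the following.

\begin{ass}\label{ass:bounded}
	$\sup_k\|\bg(k)\|<\infty$.
\end{ass}

We start from the usual expansion of a squared distance, but we keep the reference point free. For $\bu=\col(\by,\bw)\in\overline X$, put
\begin{align*}
	G_k(\bu)&=\Phi(\bx(k),\bw)-\Phi(\by,\bv(k))+\tfrac12\|\bx(k)-\by\|_L^2,\\
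	e_k&=\alpha_k^2\|T_k\|^2+2N\alpha_k\e_k .
\end{align*}

\begin{lemma}\label{lem}
	Under Assumption \ref{ass:convex}, for all $\bu\in\overline X$ and $m\leq n$,
	\begin{align}\label{eq:basic}
		\|\bz(n)-\bu\|^2+2\sum_{k=m}^{n-1}\alpha_kG_k(\bu)\leq\|\bz(m)-\bu\|^2+\sum_{k=m}^{n-1}e_k .
	\end{align}
\end{lemma}
\pb The projection does not increase the distance to $\bu$, so
\begin{align*}
	\|\bz(k+1)-\bu\|^2\leq\|\bz(k)-\bu\|^2-2\alpha_kT_k^\top(\bz(k)-\bu)+\alpha_k^2\|T_k\|^2 .
\end{align*}
Omitting the argument $k$, we have
\begin{align*}
	T_k^\top(\bz-\bu)=\bg^\top(\bx-\by)+\bw^\top L\bx-\bv^\top L\by+\bx^\top L(\bx-\by)\geq G_k(\bu)-N\e_k,
\end{align*}
because $\bg^\top(\bx-\by)\geq\tilde f(\bx)-\tilde f(\by)-N\e_k$ and $2\bx^\top L(\bx-\by)=\|\bx\|_L^2-\|\by\|_L^2+\|\bx-\by\|_L^2$. Substitute and sum over $k$.
\pe

\medskip
In the next theorem, the hypotheses and items 1)--4) are those of \cite[Theorem 2]{zhutang}, with $\e_k=0$ also allowed. The convergence of $\bz(k)$ is an additional conclusion.

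\begin{theorem}\label{thm}
	Let Assumptions \ref{ass:convex}--\ref{ass:bounded} be satisfied, and let
	\begin{align}\label{eq:steps}
		\sum_{k=1}^\infty\alpha_k=\infty,\qquad\sum_{k=1}^\infty\alpha_k^2<\infty,\qquad\sum_{k=1}^\infty\alpha_k\e_k<\infty .
	\end{align}
	Then the sequence $\bz(k)$ generated by \eqref{alg} converges to a saddle point $\col({\bf 1}_N\bar x,\bar\bv)$ of $\Phi$, where $\bar x\in\mathcal{X}^*$. In particular:
	\begin{itemize}
		\item[1)] $\|\bz(k)-\bz^*\|$ has a limit for every saddle point $\bz^*$;
		\item[2)] $x_i(k)-x_j(k)\to0$ for all $i,j$, and $\tilde f(\bx(k))\to f^*$;
		\item[3)] some cluster point of $\{\bz(k)\}$ has primal part ${\bf 1}_N\bar x$ with $\bar x\in\mathcal{X}^*$;
		\item[4)] if $\mathcal{X}^*=\{x^*\}$, then $x_i(k)\to x^*$ for all $i$.
	\end{itemize}
\end{theorem}
\pb Fix a saddle point $\bz^*=\col(\bx^*,\bv^*)$. We use \eqref{eq:basic} with three choices of $\bu$.

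\smallskip\noindent
{\it Step 1: $\bu=\bz^*$ gives a cluster point with optimal primal part.} By \eqref{eq:saddle},
\begin{align}\label{eq:gap}
	G_k(\bz^*)=[\Phi(\bx(k),\bv^*)-f^*]+\tfrac12\|\bx(k)\|_L^2
\end{align}
is a sum of two nonnegative terms. Let $r_k=1+\|\bz(k)-\bz^*\|^2$. Assumption \ref{ass:bounded} gives $\|T_k\|^2\leq Cr_k$ for a constant $C$, so \eqref{eq:basic} yields
\begin{align*}
	r_{k+1}\leq r_k+e_k\leq r_k\exp(C\alpha_k^2+2N\alpha_k\e_k).
\end{align*}
By \eqref{eq:steps}, $\{\bz(k)\}$ is bounded, and hence $\sum_k e_k<\infty$. The right side of \eqref{eq:basic} is therefore bounded in $m$ and $n$, and each $\bu\in\overline X$ has a constant $R(\bu)$ with
\begin{align}\label{eq:budget}
	\sum_{k=m}^{n-1}\alpha_kG_k(\bu)\leq R(\bu)\qquad\mbox{for all }m\leq n .
\end{align}
For $\bu=\bz^*$, this shows that $\sum_k\alpha_k\|L\bx(k)\|^2<\infty$ and, as $\sum_k\alpha_k=\infty$, that $\liminf_k G_k(\bz^*)=0$. Choose an infinite set $K$ of indices $m$ along which $G_m(\bz^*)\to0$ and $\bz(m)\to\bar\bz=\col(\bar\bx,\bar\bv)\in\overline X$. By \eqref{eq:gap} and continuity, $L\bar\bx={\bf 0}$ and $\tilde f(\bar\bx)=f^*$.

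\smallskip\noindent
{\it Step 2: $\bu=\col(\by,\bv^*)$ shows that $\bar\bz$ is a saddle point.} Fix $\by\in\tilde X$ and $\eta>0$. For $m\in K$, let $n=n(m)$ be the first index $n\geq m$ with $G_n(\bu)\leq\eta$. It exists by \eqref{eq:budget} and $\sum_k\alpha_k=\infty$, and \eqref{eq:budget} also gives $\sum_{k=m}^{n-1}\alpha_k\leq R(\bu)/\eta$. By the dual update and the Cauchy--Schwarz inequality,
\begin{align*}
	\|\bv(n)-\bv(m)\|^2=\Big\|\sum_{k=m}^{n-1}\alpha_kL\bx(k)\Big\|^2\leq\frac{R(\bu)}{\eta}\sum_{k=m}^\infty\alpha_k\|L\bx(k)\|^2 .
\end{align*}
The last sum is the tail of a convergent series, so $\bv(n)\to\bar\bv$ as $m\to\infty$ in $K$. Since $\Phi(\bx(n),\bv^*)\geq f^*$, the inequality $G_n(\bu)\leq\eta$ implies $\Phi(\by,\bv(n))\geq f^*-\eta$, and in the limit $\Phi(\by,\bar\bv)\geq f^*-\eta$. As $\eta$ and $\by$ were arbitrary, $\bar\bz$ satisfies \eqref{eq:saddle}.

\smallskip\noindent
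{\it Step 3: $\bu=\bar\bz$ gives convergence.} Now $G_k(\bar\bz)\geq0$, as in \eqref{eq:gap}, so \eqref{eq:basic} gives
\begin{align*}
	\sup_{n\geq m}\|\bz(n)-\bar\bz\|^2\leq\|\bz(m)-\bar\bz\|^2+\sum_{k=m}^\infty e_k .
\end{align*}
The right side tends to zero along $K$. Thus $\bz(k)\to\bar\bz$, and items 1)--4) follow by continuity.
\pe

\begin{remark}
	Step 1 corresponds to the opening of the proof in \cite{zhutang}, where $G_k(\bz^*)$ is called $\Delta(\bx(k))$. Here we take from it only boundedness, summability and one subsequence. We never estimate $\bx(k+1)-\bx(k)$ or the increments of the gap. The convergence of $\|\bz(k)-\bz^*\|$ and of the gap, for which \cite{bauschke} and \cite{alber} are invoked there, are consequences of our proof rather than inputs to it.
\end{remark}

\begin{remark}\label{rem:used}
	From \eqref{eq:budget} on, we use Assumption \ref{ass:bounded} and \eqref{eq:steps} only through three facts: $\{\bz(k)\}$ is bounded, $\sum_k e_k<\infty$, and the step sizes have infinite sum. For instance, Assumption \ref{ass:bounded} can be weakened to $\sum_k\alpha_k^2\|\bg(k)\|^2<\infty$ by using $\|T_k\|^2\leq C(1+\|\bg(k)\|^2)r_k$ in Step 1.
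\end{remark}

Zhu and Tang also proposed a normalized variant. Once its max-consensus subiteration has finished, it is algorithm \eqref{alg} with $\alpha_k$ replaced by
\begin{align}\label{eq:normalized}
	\beta_k=\frac{\alpha_k}{\max\{c,\|T_k^1\|,\dots,\|T_k^N\|\}},
\end{align}
where $c>0$ is a constant and $T_k^i\in\R^2$ consists of the two entries of $T_k$ that belong to agent $i$. The same proof yields their Corollary 1, again with convergence of the whole sequence.

\begin{corollary}
	Under Assumptions \ref{ass:convex}--\ref{ass:graph} and condition \eqref{eq:steps}, all conclusions of Theorem \ref{thm} are valid for the iteration with step sizes \eqref{eq:normalized}.
\end{corollary}
\pb Lemma \ref{lem} holds for any positive step sizes, so it suffices to check the three facts in Remark \ref{rem:used}. Now $e_k\leq N\alpha_k^2+2N\alpha_k\e_k/c$ is summable, and \eqref{eq:basic} with $\bu=\bz^*$ shows that $\{\bz(k)\}$ is bounded. At the indices with $\e_k\leq1$, taking $y=x_i(k)\pm1$ in the definition of an $\e_k$-subgradient gives
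\begin{align*}
	\pm g_i(k)\leq f_i(x_i(k)\pm1)-f_i(x_i(k))+1 .
\end{align*}
So $T_k$ is bounded over these indices, and there $\beta_k\geq\gamma\alpha_k$ for a constant $\gamma>0$. The remaining indices satisfy $\sum_{k:\,\e_k>1}\alpha_k\leq\sum_k\alpha_k\e_k<\infty$. Hence $\sum_k\beta_k=\infty$.
\pe

\section{Example}\label{sec:ex}

Take two agents joined by an edge, with $X_1=X_2=\R$ and $f_1(x)=f_2(x)=\max\{0,|x|-1\}$. Here $\mathcal{X}^*=[-1,1]$, so item 4) does not apply. All $\e$-subgradients lie in $[-1,1]$, and Theorem \ref{thm} shows that under \eqref{eq:steps} both estimates nevertheless converge to one point of $\mathcal{X}^*$.

Now keep the first two conditions in \eqref{eq:steps}, but let $\sum_k\alpha_k\e_k=\infty$ with $\alpha_k,\e_k\leq1$. One may take $\alpha_k=1/k$ and $\e_k=1/\ln(k+2)$, so that the errors still tend to zero. For $|x|\leq1$, both numbers $\pm\e_k/2$ belong to $\partial_{\e_k}f_i(x)$, because
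\begin{align*}
	\frac{\e_k}{2}|y-x|\leq\frac{\e_k}{2}(f_i(y)+2)\leq f_i(y)+\e_k\qquad\mbox{for all }y\in\R .
\end{align*}
Start from $\bz(1)={\bf 0}$ and let the agents always choose the same sign. Then $\bv(k)={\bf 0}$, and their common estimate moves by $\alpha_k\e_k/2\leq1/2$ in whichever direction we choose. Move it right until it is at least $1/2$, then left until it is at most $-1/2$, and repeat. It stays in $[-1,1]$, and every phase ends since $\sum_k\alpha_k\e_k=\infty$. The distance to the saddle point $\col({\bf 1}_2,{\bf 0})$ thus has no limit. Without the third condition in \eqref{eq:steps}, even item 1) can fail.

\section{Conclusion}\label{sec:con}

We have proved the convergence theorem of Zhu and Tang from one telescoping inequality and the Cauchy--Schwarz inequality. Showing that a single cluster point is a saddle point replaces the analysis of the optimality gap along the whole sequence. It also gives convergence of both the primal and the dual variables without any uniqueness assumption, for the plain and the normalized step sizes. The symmetry of $L$ is used in Lemma \ref{lem}, so directed graphs would require a further idea.

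\begin{thebibliography}{99}

\bibitem{gharesifard} Gharesifard B, Cort\'es J, Distributed continuous-time convex optimization on weight-balanced digraphs, {\it IEEE Transactions on Automatic Control}, 2014, {\bf 59}(3): 781--786.

\bibitem{lei} Lei J, Chen H, Fang H, Primal-dual algorithm for distributed constrained optimization, {\it Systems \& Control Letters}, 2016, {\bf 96}: 110--117.

\bibitem{zeng} Zeng X, Yi P, Hong Y, Distributed continuous-time algorithm for constrained convex optimizations via nonsmooth analysis approach, {\it IEEE Transactions on Automatic Control}, 2017, {\bf 62}(10): 5227--5233.

\bibitem{zhutang} Zhu K, Tang Y, Primal-dual $\varepsilon$-subgradient method for distributed optimization, arXiv:2101.02880, 2021.

\bibitem{bauschke} Bauschke H, Combettes P, {\it Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, Cham, 2017.

\bibitem{alber} Alber Y, Iusem A, Solodov M, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, {\it Mathematical Programming}, 1998, {\bf 81}: 23--35.

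\bibitem{correa} Correa R, Lemar\'echal C, Convergence of some algorithms for convex minimization, {\it Mathematical Programming}, 1993, {\bf 62}: 261--275.

\bibitem{nedic} Nedi\'c A, Ozdaglar A, Subgradient methods for saddle-point problems, {\it Journal of Optimization Theory and Applications}, 2009, {\bf 142}: 205--228.

\bibitem{golshtein} Gol'shtein E G, A generalized gradient method for finding saddle points (in Russian), {\it Ekonomika i Matematicheskie Metody}, 1972, {\bf 8}(4): 569--579.

\bibitem{golshteintretyakov} Gol'shtein E G, Tret'yakov N V, Modified Lagrangians in convex programming and their generalizations, {\it Mathematical Programming Study}, 1979, {\bf 10}: 86--97.

\bibitem{rockafellar} Rockafellar R T, {\it Convex Analysis}, Princeton University Press, Princeton, 1970.

\end{thebibliography}

\end{document}
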